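# Sharp Tail Bounds for Weighted Sums of Strongly Rayleigh Bernoulli Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multicovering algorithm of Peleg, Schechtman, and Wool rests on the fact that a sum of independent Bernoulli variables is at most its mean plus $\varepsilon\le 1$ with probability $\Omega(\varepsilon)$. We ask what remains of this when the variables are both weighted and dependent. Let $S$ be a sum of strongly Rayleigh Bernoulli variables with weights in $[0,1]$, and let $E$ be its mean. This covers sampling without replacement, random spanning trees, and finite determinantal processes with Hermitian kernels.

We show that $\mathbb P(S<E+\delta)\ge\min\{1-e^{-\delta},1/2\}$ for all $\delta>0$, and that every median of $S$ is within $\ln 2$ of $E$. If $S\le n$, and $n$ and $t\ge E+1$ are integers, then $\mathbb P(S\ge t)\le\mathbb P(\mathrm{Bin}(n,E/n)\ge t)$. These bounds are best possible.

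**Key Words.** Dependent rounding, Strongly Rayleigh measures, Binomial tails, Median.

## 1. Introduction

**1.1. The Problem.** Peleg, Schechtman, and Wool [PSW] round a fractional multicover with independent coins $X_j$. They can afford almost no excess over the expected cost $E$, so they need a bound at deviations where Chernoff bounds say almost nothing. Their Corollary 4.3 gives a constant $q>0$, estimated there by $2^{-2^{50}}$, such that

$$\mathbb P\Big(\sum_j X_j\le E+\varepsilon\Big)\ge q\varepsilon,\qquad 0<\varepsilon\le 1. \tag{1}$$

Suppose now that the cost is $\sum_j w_jX_j$ with $w_j\in[0,1]$. Suppose also that the coins are dependent, say because exactly $n$ of them must be 1, or because they must form a spanning tree. Does (1) survive? More ambitiously, can weights and dependence make the worst case any worse?

Negative association, the usual hypothesis in dependent rounding, does not suffice for the sharp bounds (see Section 5.3). We assume the *strong Rayleigh* property of [BBL], which holds for the following examples.

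INDEPENDENT COINS. The biases are arbitrary, and the coins may be conditioned on their sum.

SAMPLING WITHOUT REPLACEMENT. The $X_j$ indicate a uniformly random subset of fixed size.

DETERMINANTAL MEASURES. The kernel is any Hermitian positive contraction. Weighted random spanning trees are a special case.

An *unweighted* strongly Rayleigh sum is distributed as a sum of independent coins, since its generating polynomial has real roots. With weights this reduction is lost.

**1.2. Related Work.** Hoeffding [Hoe1] showed that among sums of $n$ independent coins with mean $E$, the binomial has the largest tail at each integer $t\ge E+1$. The medians of such sums are studied in [JS]. Hamza [Ham] found the sharp distance $\ln 2$ between mean and median for binomial and Poisson variables.

Feige [F] proved an inequality of type (1) for independent nonnegative variables with means at most 1. His conjectured constant for deviations of at least 1 was established in [FHW+]; see also [NW]. These results assume independence.

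Exponential bounds for dependent sums are given in [Hoe2] for sampling without replacement, in [PP] and [AP] for strongly Rayleigh measures, and in [BGST] for determinantal processes. Bentkus [Ben] bounds the tail of a sum of independent $[0,1]$-valued variables by $e$ times a binomial tail. His proof uses only convex test functions, so it extends to our sums by the comparison theorems of [Hoe2] and [S]. This is the strongest binomial comparison we know of in the dependent case. All these bounds become trivial at constant deviations as the variance grows.

Zero-free regions were used to prove central limit theorems for weighted strongly Rayleigh sums in [GLP] and [MS].

**1.3. New Results.** We show that (1) holds for all strongly Rayleigh coins and all weights in $[0,1]$, with the optimal constant $q=1/2$. In fact we find the optimal bound at every deviation (Theorem 4.2). At thresholds $t\ge E+1$ we replace the factor $e$ in the binomial comparison by 1 (Theorem 4.1). The number of trials may be any upper bound on the sum, which can be much smaller than the number of coins.

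The proof shows that a weighted sum has the generating function of independent coins taken with *fractional* multiplicities. We majorize the true tail by a formal tail of these coins, and then maximize the formal tail.

Three classical ideas are used. Trigonometric convexity comes from the theory of entire functions [L]. Our majorant of the step function resembles Beurling's [V]. The maximization follows the plan of [Hoe1], although his multilinearity argument does not apply to fractional multiplicities.

## 2. Preliminaries

**2.1. Definitions and Notation.** Let $\mathbb H$ be the open upper half-plane. A polynomial in $N$ variables is *stable* if it has no zero in $\mathbb H^N$. A random vector $X\in\{0,1\}^N$ is *strongly Rayleigh* if $g(z)=\mathbb E\prod_j z_j^{X_j}$ is stable.

A *Rayleigh sum* is a variable $S=c+\sum_j w_jX_j$, where $c$ is real, $X$ is strongly Rayleigh, and one of the following holds:

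- $0,w_1,\dots,w_N$ lie in a closed interval of length 1;
- $\sum_jX_j$ is constant, and $w_1,\dots,w_N$ lie in a closed interval of length 1.

This class is closed under negation and under adding constants. We call $S$ *strict* if it has a representation with $\sum_j X_j$ constant and all $w_j\in(0,1)$.

A stable polynomial $g$ with nonnegative coefficients has no zero on the convex set $\Omega=\mathbb H^N\cup(0,\infty)^N$. We write $\operatorname{Arg}g$ for its continuous argument on $\Omega$ that vanishes on $(0,\infty)^N$. Other logarithms and powers are principal.

Put $x_\pm=\max\{\pm x,0\}$ and $\ell_p(\zeta)=1-p+p\zeta$. For real $0<t\le r$ let

$$\beta(r,p,t)=\frac1{B(t,r-t+1)}\int_0^p a^{t-1}(1-a)^{r-t}\,da .$$

For integers $r,t$ this equals $\mathbb P(\mathrm{Bin}(r,p)\ge t)$. Note that $\beta(t,p,t)=p^t$.

**2.2. Technical Lemmas.** We use the following known results.

- **(A)** If $g=g_0+z_Ng_1$ is stable and $g_0,g_1$ do not involve $z_N$, then each of $g_0,g_1$ is stable or zero (Hurwitz's theorem).
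- **(B)** A strongly Rayleigh vector extends, by adding coordinates, to a strongly Rayleigh vector with constant sum. It is also negatively associated [BBL, Theorems 4.2 and 4.9].
- **(C)** Let $h$ be analytic on $\mathbb C\setminus(-\infty,0]$ and nonnegative on $(0,\infty)$, with a finite limit at $0+$ and with $\operatorname{Im}h\ge0$ on $\mathbb H$. Then $h(\zeta)=a+b\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+s}\,d\tau(s)$ for some $a,b\ge0$ and a positive measure $\tau$ [SSV, Theorem 6.2].
- **(D)** If $\operatorname{med}(x)$ is the median of the gamma distribution with shape $x$ and scale 1, then $\operatorname{med}(x)-x$ is decreasing [BP]. Hence $\operatorname{med}(\kappa+1)\le\kappa+\ln2$ for all real $\kappa\ge0$.

By (B), giving weight 0 to the new coordinates, every Rayleigh sum has a representation with $\sum_jX_j$ constant. A common shift of the weights then only changes $c$. Thus *if $S$ is a Rayleigh sum and $0<\theta<1$, then $\theta S$ is strict.*

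Throughout, $f$ denotes either of the functions $\sin(\pi x_+)$ and $\sin(\pi x_-)$. The next lemma says that they are trigonometrically convex.

LEMMA 2.1. *Let $c_0,c_1,c>0$ and $|x_1-x_0|<1$, and let $x$ lie between $x_0$ and $x_1$. If $c_0e^{i\pi x_0}+c_1e^{i\pi x_1}=ce^{i\pi x}$, then $c_0f(x_0)+c_1f(x_1)\ge cf(x)$.*

PROOF. By reflection it suffices to treat $f(x)=\sin(\pi x_+)$. If $x\le0$, then $x_0,x_1<1$, so the left side is nonnegative and the right side is 0. If $x>0$, then $x_0,x_1>-1$, so $f(x_j)\ge\sin\pi x_j$. The claim follows by taking imaginary parts in the hypothesis. □

## 3. Structural Properties

**3.1. A Trigonometric Jensen Inequality.** In the following proposition an argument plays the role that the mean plays in Jensen's inequality.

PROPOSITION 3.1. *Let $g=\sum_Jg_J\prod_{j\in J}z_j$ be stable, with all $g_J\ge0$. Let $w\in(0,1)^N$ and $\omega=(e^{i\pi w_1},\dots,e^{i\pi w_N})$. Then for all real $x$,*

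$$\sum_Jg_J\,f\Big(x+\sum_{j\in J}w_j\Big)\ \ge\ |g(\omega)|\,f\Big(x+\frac{\operatorname{Arg}g(\omega)}\pi\Big).$$

PROOF. We use induction on $N$, the case $N=0$ being trivial. Write $g=g_0+z_Ng_1$. If $g_0$ or $g_1$ is zero, the claim follows from the induction hypothesis. Otherwise both are stable, by (A).

The ratio $z_Ng_1/g_0$ is never a negative real number on $\mathbb H^N$, since otherwise a positive rescaling of $z_N$ would produce a zero of $g$. On $(0,\infty)^N$ it is positive. By continuity, $\operatorname{Arg}(z_Ng_1)-\operatorname{Arg}g_0\in(-\pi,\pi)$ throughout $\Omega$. Moreover,

$$\operatorname{Arg}g=\operatorname{Arg}g_0+\arg(1+z_Ng_1/g_0)$$

lies between these two arguments.

By induction, the left side of the claim is at least $|g_0(\omega)|f(x_0)+|g_1(\omega)|f(x_1)$, where

$$x_0=x+\operatorname{Arg}g_0(\omega)/\pi,\qquad x_1=x+w_N+\operatorname{Arg}g_1(\omega)/\pi .$$

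Lemma 2.1 completes the proof. □

**3.2. Fractional Coins.** Let $S=c+\sum_jw_jX_j$ be strict, so that the generating polynomial $g$ is homogeneous. For $\rho>0$ define the continuous function

$$\varphi(\rho)=c+\frac1\pi\operatorname{Arg}g\big(\rho^{w_1}e^{i\pi w_1},\dots,\rho^{w_N}e^{i\pi w_N}\big).$$

PROPOSITION 3.2. *Let $S$ be strict, with $0\le S\le n$. There is a measure $\nu$ on $[0,1]$ of mass $n$, with no atoms in $(0,1)$, such that*

$$\mathbb E\,\zeta^S=\exp\int\log\ell_p(\zeta)\,d\nu(p),\qquad \zeta\in\mathbb C\setminus(-\infty,0]. \tag{2}$$

*Furthermore, $\int p\,d\nu=\mathbb ES$, $\ \nu((0,1])=\max S$, and*

$$\varphi(\rho)=\nu\big((\tfrac1{1+\rho},1]\big). \tag{3}$$

PROOF. Let $M(\zeta)=\mathbb E\zeta^S=\zeta^cg(z)$, where $z_j=\zeta^{w_j}$. By stability and conjugation, $M$ has no zeros in the slit plane. So $h=\zeta M'/M$ is analytic there. We first show that $\operatorname{Im}h\ge0$ on $\mathbb H$.

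Fix $\zeta$ with argument $v\in(0,\pi)$, and put $P_j=z_j\,\partial_jg(z)/g(z)$. Then

$$h(\zeta)=c+\sum_jw_jP_j=c+\int_0^1\sum_{j:\,w_j>\theta}P_j\,d\theta .$$

Fix $\theta$. Let $Q(\lambda)$ be the polynomial obtained from $g(z)$ by multiplying each $z_j$ with $w_j>\theta$ by $\lambda$. Suppose $\arg\lambda=-\alpha$ with $0<\alpha<\pi$. The variables then have arguments $vw_j-\alpha$ for $w_j>\theta$, and $vw_j$ otherwise.

Any two of these differ by less than $\pi$. This is clear within each group, and across the groups the difference is $v(w_j-w_i)-\alpha$ with $0<v(w_j-w_i)<\pi$. Hence a common rotation takes all the variables into $\mathbb H$, and homogeneity gives $Q(\lambda)\ne0$. So all the roots $\lambda_i$ of $Q$ satisfy $\operatorname{Im}\lambda_i\ge0$, and

$$\operatorname{Im}\sum_{j:\,w_j>\theta}P_j=\operatorname{Im}\frac{Q'(1)}{Q(1)}=\sum_i\frac{\operatorname{Im}\lambda_i}{|1-\lambda_i|^2}\ge0 .$$

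On $(0,\infty)$ we have $h=\mathbb E(S\zeta^S)/\mathbb E\zeta^S\in[0,n]$, with limits $\min S$ at 0 and $\max S$ at $\infty$. Thus (C) applies, with $b=0$ and $a+\tau((0,\infty))=\max S$. Let $\nu$ be the image of $\tau$ under $p=1/(1+s)$, together with mass $a$ at 1 and mass $n-\max S$ at 0. Then

$$h(\zeta)=\int\frac{p\zeta}{\ell_p(\zeta)}\,d\nu(p).$$

Taking $\zeta=1$ gives the mean, and integrating $h/\zeta$ from 1 gives (2).

Finally, compare the continuous arguments of both sides of (2) at $\zeta=\rho e^{iv}$, and let $v\uparrow\pi$. This gives $\varphi(\rho)=\nu((y,1])+\frac12\nu(\{y\})$ for $y=1/(1+\rho)$. Since $\varphi$ is continuous, $\nu$ has no atoms in $(0,1)$, and (3) follows. □

## 4. Inequalities Concerning Rayleigh Sums

**4.1. The Main Results**

THEOREM 4.1. *Let $S$ be a Rayleigh sum with mean $E$ and $0\le S\le n$, where $n$ is real. For every real $t$ with $E<t\le n$,*

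$$\mathbb P(S\ge t)\le\Lambda(E,t,n):=\max_{t\le r\le n}\beta(r,E/r,t).$$

*If $t\ge E+1$, then $\Lambda(E,t,n)=\beta(n,E/n,t)$.*

For integers $n$ and $t\ge E+1$, equality holds for $S\sim\mathrm{Bin}(n,E/n)$. Lower tails are bounded by applying the theorem to $n-S$.

THEOREM 4.2. *Let $S$ be a Rayleigh sum with mean $E$. For every $\delta>0$,*

$$\mathbb P(S<E+\delta)\ge\min\{1-e^{-\delta},\tfrac12\}.$$

*Every median of $S$ lies in $[E-\ln2,\,E+\ln2]$.*

Both statements are optimal. As $N\to\infty$, the probability tends to $1-e^{-\delta}$ for $\mathrm{Bin}(N,1-\delta/N)$, and to $1/2$ for $\mathrm{Bin}(N,1/2)$. When $\delta<\ln 2$ and $N$ is large, the first variable has median $E+\delta$.

The proofs occupy the rest of this section.

1. Majorizing the Tail (Section 4.2). We bound $\mathbb P(S\ge t)$ by a functional $T(\nu)$.
2. Properties of the Functional (Section 4.3). We study $T$ on finitely supported measures.
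3. The Maximization (Section 4.4). We reduce to measures with a single nonzero atom and deduce the theorems.

**4.2. Majorizing the Tail.** Fix $0<t\le n$. Consider a measure $\nu$ on $[0,1]$ of mass $n$ with $E(\nu):=\int p\,d\nu<t$. A point $y\in(0,1)$ is a *cut* of $\nu$ if

$$\nu((y,1])\le t\le\nu([y,1]).$$

Every cut satisfies $y\le E(\nu)/t$.

NOTATION. Given a cut $y$, let $R=(1-y)/y$, so that $\ell_y(-R)=0$. Let $\Gamma$ be the upper semicircle from 2 to $-R$, and put

$$G(\zeta)=\zeta^{-t}\exp\int\log\ell_p(\zeta)\,d\nu(p),\qquad \langle\psi\rangle=\frac1\pi\operatorname{Im}\int_\Gamma G\psi\,d\zeta,\qquad T(\nu)=\Big\langle\frac1{\zeta-1}\Big\rangle .$$

All our integrands are analytic in $\mathbb H$, real on $(1,\infty)$, and $O(|\zeta+R|^{\varepsilon-1})$ near $-R$ for some $\varepsilon>0$. So $\Gamma$ may be deformed within $\mathbb H$, and its starting point may be moved along $(1,\infty)$.

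PROPOSITION 4.3. *Let $S$ and $\nu$ be as in Proposition 3.2, and let $\mathbb ES<t<\max S$. Then $\nu$ has a cut, and for this cut $\mathbb P(S\ge t)\le T(\nu)$.*

PROOF. We have $\nu(\{1\})\le\mathbb ES<t<\nu((0,1])$, and $\nu$ has no interior atoms. Hence $\nu((y,1])=t$ for some $y\in(0,1)$. Put $W=S-t$. By (2), $T(\nu)=\mathbb E\,u(W)$, where

$$u(x)=\frac1\pi\operatorname{Im}\int_\Gamma\frac{\zeta^x\,d\zeta}{\zeta-1}.$$

For $x\ge0$, push $\Gamma$ down to the real axis, passing above the pole at 1. For $x<0$, push it out to infinity. This gives

$$u(x)=\begin{cases}\displaystyle1+\frac{\sin\pi x}\pi\int_0^R\frac{\rho^x\,d\rho}{1+\rho},&x\ge0,\\[3mm]\displaystyle\frac{\sin\pi|x|}\pi\int_R^\infty\frac{\rho^x\,d\rho}{1+\rho},&x<0.\end{cases}$$

Since $W$ takes finitely many values,

$$\pi\big(T(\nu)-\mathbb P(S\ge t)\big)=\int_0^R\frac{\mathbb E[\rho^W\sin\pi W_+]}{1+\rho}\,d\rho+\int_R^\infty\frac{\mathbb E[\rho^W\sin\pi W_-]}{1+\rho}\,d\rho .$$

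Apply Proposition 3.1 to $g(\rho^{w_1}z_1,\dots,\rho^{w_N}z_N)$ with $x=c-t$. It shows that $\mathbb E[\rho^Wf(W)]$ is at least a positive multiple of $f(\varphi(\rho)-t)$. By (3), $\varphi(\rho)\le t$ for $\rho\le R$, and $\varphi(\rho)\ge t$ for $\rho\ge R$. In each integral the relevant value of $f$ is therefore 0, so both integrands are nonnegative. □

**4.3. Properties of the Functional.** In this section all measures are finitely supported. For such measures $T$ does not depend on the cut. Indeed, if $p$ lies strictly between two cuts, then the boundary value of $G$ at $-(1-p)/p$ has argument $\pi(\nu((p,1])-t)=0$.

LEMMA 4.4. *Let $E<t$. If the measures $\nu_i$ satisfy $E(\nu_i)\le E$ and have cuts $y_i\to0$, then $\limsup_i T(\nu_i)\le(E/t)^t$.*

PROOF. We omit the index $i$ and assume $R>1$. Split $\nu=\nu^-+\nu^+$, where $\nu^-$ is carried by $[0,y]$, and $\nu^+$ is carried by $[y,1]$ and has mass $t$. Then $G=\Pi LV$, where

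$$\Pi=\exp\int\log p\,d\nu^+,\qquad L=\exp\int\log\ell_p\,d\nu^-,\qquad V=\exp\int\log\Big(1+\frac{1-p}{p\zeta}\Big)d\nu^+ .$$

By Jensen's inequality, $\Pi\le(E/t)^t$. Integrating along $\zeta=Re^{i\theta}$,

$$T(\nu)=\frac\Pi\pi\int_0^\pi\operatorname{Re}\Big(LV\frac\zeta{\zeta-1}\Big)d\theta .$$

On this path $|L|,|V|\le2^n$. It therefore suffices to consider subsequences along which $\Pi$ is bounded away from 0.

Since $\nu^+([y,\sqrt y])\log(1/\sqrt y)\le\log(1/\Pi)$, the mass $\nu^+([y,\sqrt y])$ tends to 0. The ratio $(1-p)/(pR)$ is at most 1 for $p\ge y$, and tends to 0 uniformly for $p>\sqrt y$. Hence $V(Re^{i\theta})\to1$ for each $\theta\in(0,\pi)$.

The function $L$ is analytic in $|\zeta|<R$, continuous on the closed disc, and symmetric under conjugation. Bounded convergence and the mean value property now give $T(\nu)-\Pi L(0)\to0$. Finally, $L(0)\le1$. □

NOTATION. Assume now that $\kappa:=\nu((0,1])-t>0$, and put $\delta=t-E(\nu)>0$. Let $a_1<\dots<a_s$ be the atoms in $(0,1)$, with masses $r_i>0$. Let $r_*=\nu(\{1\})$, which is less than $t$. Then

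$$\sum_ir_i(1-a_i)=\kappa+\delta,\qquad\sum_ir_ia_i=t-r_*-\delta. \tag{4}$$

Some atom $a_h$ is a cut. We let $\Gamma$ end at the zero of $\ell_{a_h}$, also when the parameters are varied. Define

$$A(p)=\langle1/\ell_p\rangle,\qquad A_i=A(a_i).$$

The function $A$ is real-analytic on $[0,1]\setminus\{a_h\}$. The integral defining $A_h$ converges because $r_h>0$.

LEMMA 4.5. *$T$ and the $A_i$ are smooth functions of the positions $a_j$ and of the masses, and:*

1. *$\partial T/\partial a_i=r_iA_i$. The derivative of $T$ with respect to the mass at $p\in\{0,a_1,\dots,a_s,1\}$ is $\int_0^pA$.*
2. *For $j\ne i$, $\ \partial A_i/\partial a_j=r_j(A_i-A_j)/(a_j-a_i)$.*
3. *$\sum_ja_j(1-a_j)\,\partial A_i/\partial a_j=(\delta-1+a_i)A_i$.*
4. *For $p\in[0,1]\setminus\{a_1,\dots,a_s\}$,*
$$p(1-p)A'(p)=(\delta-1+p)A(p)+\sum_ir_ia_i(1-a_i)\frac{A(p)-A_i}{p-a_i}.$$

PROOF. The substitution $\zeta=R\xi$ fixes the endpoint at $-1$ and turns $\ell_{a_h}$ into $(1-a_h)(1+\xi)$. Locally the path in $\xi$ can be kept fixed. The only singular factor is then $(1+\xi)^{r_h}$ or $(1+\xi)^{r_h-1}$, and smoothness follows.

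In parts 1 and 2, whenever the endpoint moves, the integrand being differentiated vanishes there. So no boundary terms arise. These parts follow from the identities

$$\frac{\partial G}{\partial a_j}=r_j\frac{\zeta-1}{\ell_{a_j}}G,\qquad\frac{\log\ell_p}{\zeta-1}=\int_0^p\frac{da}{\ell_a},\qquad\frac{\zeta-1}{\ell_a\ell_p}=\frac{1/\ell_a-1/\ell_p}{p-a}. \tag{5}$$

Fubini's theorem applies to the second identity, since $\int_0^1|\ell_a(\zeta)|^{-1}da$ grows only logarithmically at the end of $\Gamma$.

For part 3, replace each $a_j$ by $a_j\theta/\ell_{a_j}(\theta)$, whose derivative at $\theta=1$ is $a_j(1-a_j)$. This replaces $\ell_{a_j}(\zeta)$ by $\ell_{a_j}(\theta\zeta)/\ell_{a_j}(\theta)$, and $G(\zeta)$ by $G(\theta\zeta)/G(\theta)$. Hence it multiplies $A_i$ by $\ell_{a_i}(\theta)/(\theta G(\theta))$. Differentiate at $\theta=1$, using $G(1)=1$ and $G'(1)=-\delta$.

For part 4, note that $G\zeta/\ell_p$ is real at the start of $\Gamma$ and vanishes at its end. Integrating its derivative gives

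$$\Big\langle\frac{\zeta G'/G}{\ell_p}+\frac{1-p}{\ell_p^2}\Big\rangle=0 .$$

Here $\zeta G'/G=-\delta+\sum_ir_ia_i(1-a_i)(\zeta-1)/\ell_{a_i}$, and $\langle1/\ell_p^2\rangle=A(p)+pA'(p)$. The last identity in (5) now gives the claim. □

LEMMA 4.6. *Suppose that $A_1=\dots=A_s=\lambda>0$.*

1. *If $a_1\le1-\delta$, then $A<\lambda$ on $[0,a_1)$.*
2. *If $\delta>1$, then $A>\lambda$ on $[0,a_1)$.*
3. *If $a_s\ge1-\delta$, then $A<\lambda$ on $(a_s,1]$.*

PROOF. By Lemma 4.5(4), the function $D=A-\lambda$ satisfies

$$p(1-p)D'=(\delta-1+p)\lambda+\Big(\delta-1+p+\sum_i\frac{r_ia_i(1-a_i)}{p-a_i}\Big)D .$$

Setting $p=0$ and $p=1$ and using (4),

$$D(0)=\frac{(\delta-1)\lambda}{\kappa+1},\qquad D(1)=-\frac{\delta\lambda}{t-r_*}<0 .$$

Moreover, at any zero $p\in(0,1)$ of $D$ that is not an atom, $D'(p)$ has the sign of $\delta-1+p$.

In case 1, $D(0)<0$, and a first zero in $(0,a_1)$ would have $D'\ge0$. In case 2, $D(0)>0$, and a first zero would have $D'\le0$. In case 3, a last zero in $(a_s,1)$ would have $D'\le0$. Each of these contradicts the sign rule. □

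For integer parameters, the monotonicity in the next lemma is classical [Hoe1], [AS].

LEMMA 4.7. *Let $t<r\le n$ and $0<a<t/r$. If $\nu$ has mass $r$ at $a$ and its remaining mass at 0, then $T(\nu)=\beta(r,a,t)$. If $0<E\le t-1$, then $\beta(r,E/r,t)$ is nondecreasing in $r\in[t,n]$.*

PROOF. The integrand of $A(a)$ is real on $(0,\infty)$, so we may integrate along $\zeta=Re^{i\theta}$. By Cauchy's beta integral [DLMF, 5.12.5],

$$A(a)=\frac{a^{t-1}(1-a)^{r-t}}\pi\int_0^\pi\Big(2\cos\frac\theta2\Big)^{r-1}\cos\frac{(r+1-2t)\theta}2\,d\theta=\frac{a^{t-1}(1-a)^{r-t}}{rB(t,r-t+1)} .$$

Now $dT/da=rA(a)$. Also $T\to0$ as $a\to0$, because $|G|\le2^rR^{-t}$ on $|\zeta|=R$. This proves the first claim.

Let $E<t-1$ and $a=E/r$. By Lemma 4.5(1), the derivative of $\beta(r,E/r,t)$ in $r$ is $\int_0^aA-aA(a)$. This is positive by Lemma 4.6(2). The cases $r=t$ and $E=t-1$ follow by continuity. □

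**4.4. The Maximization**

PROPOSITION 4.8. *Let $\nu_0$ be finitely supported, with mass $n$ and a cut. If $E(\nu_0)\le E<t$, then $T(\nu_0)\le\Lambda=\Lambda(E,t,n)$.*

PROOF. Assume not, and choose $\eta>0$ with $T(\nu_0)-\eta E>\Lambda$. We maximize $T(\nu)-\eta E(\nu)$ over the finitely supported measures of mass $n$ that have a cut, satisfy $E(\nu)\le E$, and have no more atoms in $(0,1)$ than $\nu_0$.

Take a maximizing sequence along which positions, masses, and cuts converge. Since $\Lambda\ge(E/t)^t$, Lemma 4.4 shows that the cuts do not tend to 0. Their limit thus lies in $(0,E/t]$, and it is a cut of the limit measure $\nu$. By bounded convergence the values of $T$ tend to $T(\nu)$. So $\nu$ is a maximizer, and $T(\nu)>\Lambda$.

If $\nu((0,1])=t$, then every small $y$ is a cut, which contradicts Lemma 4.4. So $\kappa>0$, and we may use the notation of Section 4.3.

Small changes of the positions keep $a_h$ a cut. Moving $a_i$ by $\varepsilon/r_i$ and $a_j$ by $-\varepsilon/r_j$ preserves $E(\nu)$, so all the $A_i$ have a common value $\lambda$. Decreasing $a_1$ is also allowed, so $\lambda\ge\eta>0$. We now proceed in three steps.

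(i) *$a_1>1-\delta$.* Otherwise, move mass $\varepsilon$ from $a_1$ to 0, and move the remaining mass to $r_1a_1/(r_1-\varepsilon)$. This preserves $E(\nu)$. The atom with index $h$ remains a cut, where for $h=1$ we use $\kappa>0$. The derivative of $T$ at $\varepsilon=0$ is $\lambda a_1-\int_0^{a_1}A$. It is positive by Lemma 4.6(1), a contradiction.

(ii) *$s=1$.* By Lemma 4.5(2), the Hessian of $T$ in the positions is diagonal. By Lemma 4.5(3) and step (i), its diagonal entries are

$$\frac{\partial^2T}{\partial a_i^2}=\frac{r_i(\delta-1+a_i)\lambda}{a_i(1-a_i)}>0 .$$

If $s\ge2$, then moving $a_1$ by $\varepsilon/r_1$ and $a_2$ by $-\varepsilon/r_2$ increases $T$, a contradiction.

(iii) *$r_*=0$.* Otherwise, move mass $\varepsilon$ from 1 to the interior atom, and place that atom at $(r_1a_1+\varepsilon)/(r_1+\varepsilon)$. This preserves $E(\nu)$, and the atom remains a cut. The derivative of $T$ is $\lambda(1-a_1)-\int_{a_1}^1A$. It is positive by Lemma 4.6(3), a contradiction.

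Therefore $t<r_1\le n$ and $r_1a_1\le E$. Lemma 4.7 gives $T(\nu)=\beta(r_1,a_1,t)\le\Lambda$, which is the final contradiction. □

PROOF OF THEOREM 4.1. First let $S$ be strict and $t<\max S$. Take $\nu$ and $y$ from Proposition 4.3. Partition $[0,y]$ and $(y,1]$ into short intervals, and move the mass of each interval to its barycenter. This preserves the mass, the mean, and the cut $y$.

By Proposition 4.8, the new measure has $T\le\Lambda$. As the intervals shrink, $G$ converges boundedly on the interior of $\Gamma$. Hence $\mathbb P(S\ge t)\le T(\nu)\le\Lambda$.

In general we may assume $t\le\max S$. For $\theta<1$ close to 1, the sum $\theta S$ is strict and $\theta E<\theta^2t<\max(\theta S)$. So

$$\mathbb P(S\ge t)\le\mathbb P(\theta S\ge\theta^2t)\le\Lambda(\theta E,\theta^2t,n).$$

Let $\theta\to1$ and use the continuity of $\Lambda$. The last assertion of the theorem follows from Lemma 4.7, and is trivial if $E=0$. □

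PROOF OF THEOREM 4.2. Put $t=E+\delta$ and $K=\max S-t$. We may assume $K\ge0$. Adding a large constant to $S$ makes it nonnegative and makes $t$ as large as we wish, without changing $K$ or $\mathbb P(S\ge t)$.

Let $Z_t$ and $Z_{\kappa+1}$ be independent gamma variables with the indicated shapes. Theorem 4.1, with $r=t+\kappa$, gives

$$\mathbb P(S\ge t)\le\max_{0\le\kappa\le K}\mathbb P\Big(\frac{Z_t}{Z_t+Z_{\kappa+1}}\le\frac{t-\delta}{t+\kappa}\Big)=\max_{0\le\kappa\le K}\mathbb P\Big(Z_{\kappa+1}\ge(\kappa+\delta)\frac{Z_t}{t-\delta}\Big).$$

Since $\int_x^\infty v^\kappa e^{-v}dv\ge x^\kappa e^{-x}$, the density of $Z_{\kappa+1}$ is at most its tail, and hence at most 1. Also $Z_t/(t-\delta)\to1$ in $L^1$ as $t\to\infty$. Therefore

$$\mathbb P(S\ge E+\delta)\le\max_{0\le\kappa\le K}Q_\kappa(\delta),\qquad Q_\kappa(\delta)=\mathbb P(Z_{\kappa+1}\ge\kappa+\delta).$$

By (D), $Q_\kappa(\ln2)\le1/2$. The same density bound shows that $e^\delta Q_\kappa(\delta)$ is nondecreasing in $\delta$. So $Q_\kappa(\delta)\le e^{-\delta}$ for $\delta\le\ln2$.

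For $\delta>\ln2$ the maximum is strictly less than $1/2$, by compactness. This completes the inequality and shows that no median exceeds $E+\ln2$. Applying the same argument to $-S$ bounds the medians from below. □

## 5. Sampling and Rounding

**5.1. Sampling Without Replacement.** The total of a uniform sample from a population in $[0,1]$ is a Rayleigh sum. Theorems 4.1 and 4.2 therefore give the following.

COROLLARY 5.1. *Let $S$ be the total of $n$ items drawn without replacement from a finite population of numbers in $[0,1]$ with average $p$. For every integer $t\ge np+1$,*

$$\mathbb P(S\ge t)\le\mathbb P(\mathrm{Bin}(n,p)\ge t).$$

*At least half of all samples have total less than $np+\ln2$, and at least half have total more than $np-\ln2$.*

The same bounds hold for the cost of a uniform spanning tree in a connected graph with $n+1$ vertices and edge costs in $[0,1]$, with $np$ the expected cost.

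**5.2. Dependent Rounding with Scaling.** An instance of the problem $ILP(k,b)$ of [PSW] has $m$ inequalities. Each requires a sum of at most $k$ binary variables to be at least an integer $b_i\ge b\ge1$. Put $d=k-b+1$, and give variable $j$ a cost $w_j\in[0,w_{\max}]$.

The next result shows that the analysis in [PSW] tolerates both weights and dependence. It is not meant to improve on the best known approximation ratios.

COROLLARY 5.2. *Let $x$ be a feasible fractional solution, let $0<\gamma<1/2$, and put*

$$\sigma=\max\Big\{\frac{d+1}2,\ d\Big(1-\Big(\frac\gamma m\Big)^{1/d}\Big)\Big\}.$$

*Let $Y$ be any strongly Rayleigh vector with $\mathbb EY_j=\min\{1,\sigma x_j\}$. With probability at least $1/2-\gamma$, the vector $Y$ is feasible and $\sum_jw_jY_j\le\sigma\sum_jw_jx_j+w_{\max}\ln2$.*

PROOF. The feasibility argument follows [PSW]. Sort the fractional values in inequality $i$ as $x_1\ge\dots\ge x_l$. If $b_i\ge2$, then $x_{b_i-1}+\dots+x_l\ge2$, and this sum has at most $d+1$ terms. Hence $\sigma x_{b_i-1}\ge1$, and the first $b_i-1$ variables are always chosen.

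The inequality can fail only if all the others are 0. There are at most $d$ of them, and their fractional values add up to at least 1. By negative association and the arithmetic–geometric mean inequality, this has probability at most $(1-\sigma/d)^d\le\gamma/m$.

By Theorem 4.2, the cost bound fails with probability at most $1/2$. A union bound completes the proof. □

**5.3. Final Remarks.** 1. Theorem 4.2 gives (1) with $q=1/2$, and fair coins show that no larger constant works. For unit weights it gives

$$\mathbb P(S\le E)\ge\min\{\tfrac12,\,1-e^{-(1-\{E\})}\},$$

where $\{E\}$ is the fractional part of $E$.

2. Corollary 4.2 of [PSW] states that for $0<\alpha<1$, the infimum of $\mathbb P(S\le\alpha N)$, over all $N$ and all sums of $N$ independent coins with mean $\alpha N$, is positive exactly when $\alpha$ is rational. If $\alpha$ has reduced denominator $s$, the infimum equals $1-e^{-1/s}$. The lower bound follows from Remark 1. For the upper bound, take large $N$ with $\{\alpha N\}=1-1/s$. Give $t=\lceil\alpha N\rceil$ coins the bias $1-1/(st)$, and the others bias 0.

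3. The condition $t\ge E+1$ in the binomial comparison cannot be replaced by $t\ge E+\delta_0$ for any $\delta_0<1$. For $t=1$, a single coin of bias $E\in(0,1)$ has tail $E$, which exceeds $1-(1-E/n)^n$ when $n\ge2$.

4. Theorem 4.2 fails under negative association alone, even with unit weights. Condition $N$ fair coins on showing at least $N/2$ heads. The resulting measure is exchangeable with an ultra-log-concave rank sequence, and so is negatively associated [P, Theorem 2.7]. The normalized number of heads converges, together with its mean, to a half-normal variable. Its mean and median therefore differ by $\Theta(\sqrt N)$.

5. We do not claim that Theorem 4.1 is attained when $t$, or the maximizing $r$, is not an integer. The exact extremal tails in those cases are not determined here.
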